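\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}_{sv}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ez}{\mathcal{E}_{\mathbf z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cs}{\mathcal{C}^s}
\newcommand{\vK}{\mathbf{K}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Risk}{\mathrm{Risk}}

\title{Exact Learning Rates of Kernel Ridgeless Regression\\ with Locally Adaptive Bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel ridgeless regression with Locally-Adaptive-Bandwidth (LAB) RBF kernels interpolates $m$ noisy support data and fits $N$ training data by adjusting only the bandwidths. Its existing analysis concerns a sparse surrogate whose coefficients are free. This paper determines the learning curve of the interpolating estimator itself. We consider $s$-H\"older targets in any fixed dimension $d$, randomly sampled support data, and coefficients of size up to $\exp(N^{o(1)})$. We prove that the worst-case excess risk equals
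\[
m^{-2s/(s+d)}+m/N
\]
up to a factor $N^{o(1)}$, for every $m\le N$. Bandwidth learning therefore makes Gaussian interpolation of noisy labels consistent, but its best rate is $N^{-2s/(3s+d)}$, which is polynomially slower than the classical minimax rate $N^{-2s/(2s+d)}$. The lower bound comes from a sparsity theorem that involves no penalty: an interpolant with error $\delta$ consists of at most about $m\delta$ wide kernels, together with spikes of negligible total volume. We also show that the minimax rate is recovered by clustering the support data or, when $d\ge2$, by allowing the kernels to rotate.
\end{abstract}

\section{Introduction}

Kernel ridgeless regression is a standard model for studying how a function that interpolates noisy data can generalize \citep{bartlett2020,liang2020}. In fixed dimension, the results for common kernels are negative. The interpolant is inconsistent, and tuning one global bandwidth does not repair it \citep{rakhlin2019,buchholz2022,beaglehole2023}.

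\citet{he2023,he2024} proposed to give every center its own vector of bandwidths. Given support data $(x_i,y_i)_{i=1}^m$, their Locally-Adaptive-Bandwidth (LAB) RBF model is
\begin{equation}\label{eq:model}
f_\Theta(x)=\sum_{i=1}^m\alpha_i\exp\{-\|\theta_i\odot(x-x_i)\|_2^2\},\qquad f_\Theta(x_i)=y_i\quad(1\le i\le m),
\end{equation}
where $\odot$ is the entrywise product. The interpolation conditions determine the coefficients $\alpha_i$. The only trainable parameters are the bandwidths $\Theta=(\theta_1,\dots,\theta_m)$, which are fitted by least squares on $N$ further observations. The method performs well in experiments, where its test error first falls and then rises as $m$ grows.

To explain this, \citet{he2024} analyze an $\ell_0$-regularized model in an integral space of reproducing kernel Hilbert spaces (RKHSs). They state a rate close to $N^{-\beta/4}$, where $\beta\le1$ is an approximation exponent. That model has free coefficients and need not pass through any label, and it is linked to \eqref{eq:model} through its training error and sparsity. This leaves the main questions about \eqref{eq:model} open. Can bandwidths alone approximate an arbitrary target while the function is pinned to noisy labels? What does this constraint cost, and how should $m$ be chosen?

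In this paper we answer these questions for randomly sampled support data; see Theorem~\ref{thm:main}. In particular:
\begin{enumerate}
\item We prove matching upper and lower bounds on the whole learning curve. Up to factors $N^{o(1)}$, the approximation error is $m^{-2s/(s+d)}$ and the risk is $m^{-2s/(s+d)}+m/N$. The best support size is $N^{(s+d)/(3s+d)}$ and the best rate is $N^{-2s/(3s+d)}$. This exponent stays below $2/3$ for every smoothness $s$.
\item We prove that the model has an implicit $\ell_0$ regularization. Every accurate interpolant of the form \eqref{eq:model}, however it was found, is a short Gaussian expansion plus spikes (Theorem~\ref{thm:sparse}).
\item We give two modifications that attain the rate $N^{-2s/(2s+d)}$ while still interpolating the support data and training only bandwidths (Theorem~\ref{thm:repair}). One selects the support data in small clusters, and the other uses bandwidth matrices.
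\end{enumerate}

The following heuristic explains the exponent. A wide kernel cannot reach the noisy label at its own center without spoiling the fit nearby. A narrow kernel at a neighboring support point must do this for it. Among $m$ random points, each of the $k$ closest pairs spans a volume of about $k/m^2$, so $k$ wide kernels cost a squared error of about $k^2/m^2$. Balancing this against the usual approximation error $k^{-2s/d}$ gives $m^{-2s/(s+d)}$. Most of the work lies in showing that nothing does better, although the kernels may be arbitrarily anisotropic, may cancel, and may correct one another in long chains.

Section~\ref{sec:model} fixes the model and the assumptions. Section~\ref{sec:structure} describes the hypothesis space, and Section~\ref{sec:analysis} states and proves the learning rates. Section~\ref{sec:related} reviews related works and Section~\ref{sec:conclusion} concludes. The constructions behind the upper bounds are in the appendices.

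\section{The Ridgeless Model with LAB RBF Kernels}\label{sec:model}

Let $\X=[0,1]^d$, and let $x(p)$ denote the $p$-th coordinate of $x$. We write $|A|$ for Lebesgue measure, $\#A$ for cardinality, $\|f\|_\infty$ for the supremum norm on $\X$, and $\|f\|_\rho$ for the norm of $L^2(\rho_X)$. The H\"older ball $\Cs$, $s>0$, consists of the restrictions to $\X$ of functions on $\mathbb R^d$ with two properties. Their partial derivatives of order at most $\lceil s\rceil-1$ are bounded by one, and those of the top order are H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant one.

\begin{assumption}\label{as:data}
The input law $\rho_X$ has a density on $\X$ that is bounded above and away from zero. The label is $y=f_\rho(x)+\eps$ with $f_\rho\in\Cs$. The noise $\eps$ is independent of $x$, has mean zero, satisfies $|\eps|\le b$, and has a bounded density.
\end{assumption}

Unless stated otherwise, the support data $(x_i,y_i)_{i=1}^m$ and the training data $(\tilde x_j,\tilde y_j)_{j=1}^N$ are independent draws from this law, with $1\le m\le N$. We put $\eps_i=y_i-f_\rho(x_i)$ and $M=1+b$.

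\subsection{Support Data: Interpolation}

For $\theta_i\in(0,\infty)^d$ let $G_i(x)=\exp\{-\|\theta_i\odot(x-x_i)\|_2^2\}$, so that a large bandwidth gives a narrow kernel. Put $[\vK_\Theta]_{ij}=G_j(x_i)$ and $\vY=(y_1,\dots,y_m)^\top$. The hypothesis space is
\[
\F=\Big\{f_\Theta=\sum_{i=1}^m\alpha_iG_i:\ \vK_\Theta\text{ is invertible},\ \alpha=\vK_\Theta^{-1}\vY,\ \max_i|\alpha_i|<\Lambda\Big\}.
\]
The bandwidths may be arbitrarily large or small. The number $\Lambda$ limits the number of digits in the coefficients.

\begin{assumption}\label{as:digits}
The sequence $\Lambda=\Lambda_N$ satisfies $\Lambda\ge N^2$ and $\log\Lambda=N^{o(1)}$.
\end{assumption}

For example, $\Lambda=N^{100}$ and $\Lambda=\exp(\log^{100}N)$ are both allowed.

\subsection{Training Data: Bandwidth Optimization}

Let $\Ez(f)=N^{-1}\sum_j(f(\tilde x_j)-\tilde y_j)^2$. The estimator $\hat f\in\F$ is any measurable choice satisfying
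\begin{equation}\label{eq:erm}
\Ez(\hat f)\le\inf_{f\in\F}\Ez(f)+1/N .
\end{equation}
This is the bandwidth problem of \citet[Section 2.2]{he2024}, restricted to coefficients below $\Lambda$. Almost surely the admissible $\Theta$ form a nonempty open set, so such a choice can be made among rational bandwidths. Both our upper and lower bounds hold for every choice. As in that work, the output is projected onto $[-M,M]$ by $\pi_M(t)=\max\{-M,\min\{t,M\}\}$. We study
\[
\Risk_m(f_\rho)=\E\|\pi_M(\hat f)-f_\rho\|_\rho^2 .
\]

Assumptions~\ref{as:data} and~\ref{as:digits} are in force throughout. Constants $c,C>0$ depend only on $d$, $s$, $\rho_X$ and the law of $\eps$, and may change between occurrences. All statements are for $N$ above a threshold that may also depend on the sequence $\Lambda_N$, but not on $m$ or $f_\rho$. Define
\[
\ell=\log\Lambda,\qquad R=\exp\big(C_*\sqrt{\log N\,\log\ell}\,\big),
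\]
where the constant $C_*$ is fixed in Section~\ref{sec:iteration}. Then $\ell\ge2\log N$ and $R=N^{o(1)}$, and $R$ eventually exceeds every fixed power of $\ell$. We write $A\preceq B$ if $A\le\ell^CB$ with $C$ independent of $C_*$.

\section{Structure of the Hypothesis Space}\label{sec:structure}

\subsection{Representation Ability: Encoding Coefficients in Bandwidths}

Divide $\X$ into $n^d$ cubic \emph{cells} of side $1/n$. The \emph{core} of a cell is the concentric cube of side $1/(2n)$. Let $\phi_h(x)=\exp\{-\|x\|_2^2/h^2\}$. If the coefficients are free, one center per cell suffices, by the following standard type of estimate.

\begin{lemma}\label{lem:net}
There are constants $C_0,n_0$ such that the following holds for $n\ge n_0$ and $h=C_0n^{-1}\log^2n\in[1/n,1]$. If $Z$ consists of one point from each cell, then there are rational numbers $\beta_z$ with $|\beta_z|\le n^{s+d}$ and
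\[
\Big\|f_\rho-\sum_{z\in Z}\beta_z\phi_h(\cdot-z)\Big\|_\infty\le Ch^s .
\]
\end{lemma}

The proof is in Appendix~\ref{app:net}. To realize such an expansion inside $\F$, we give each center a partner. Since $\eps$ is centered and has a density, we can fix disjoint closed intervals $J_1,J_2\subset(0,b]$ of positive probability, with $J_1$ to the left of $J_2$.

\begin{definition}
An $(n,r)$-pairing selects, in the core of every cell, two support inputs $x_i$ and $x_{i^*}$ such that $\eps_i\in J_1$, $\eps_{i^*}\in J_2$ and $\|x_i-x_{i^*}\|_2\le r$.
\end{definition}

We also consider the \emph{matrix model}. It is defined in the same way as $\F$, but with $G_i(x)=\exp\{-(x-x_i)^\top A_i(x-x_i)\}$ for arbitrary positive definite matrices $A_i$.

\begin{proposition}\label{prop:realize}
Fix distinct support inputs, and let the $\eps_i$ be independent copies of $\eps$. Let $n\ge C$ and $n^{s+d}<\Lambda$. The following statements hold almost surely.
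\begin{enumerate}
\item[(i)] If there is an $(n,r)$-pairing with $nr\le c$, then some $f\in\F$ satisfies
\[
\|f-f_\rho\|_\rho^2\le C(n^{-1}\log^2n)^{2s}+C(nr)^d .
\]
\item[(ii)] Suppose that $d\ge2$ and no three support inputs are collinear. In the matrix model, (i) holds with no restriction on $r$ and without the term $(nr)^d$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:realize}. The bandwidth of each partner acts as a free parameter that sets the coefficient of a wide kernel. Part (i) uses only isotropic kernels.

\subsection{Forced Sparsity of the Estimator}

A function $\exp\{-\|\theta\odot(x-z)\|_2^2\}$ is called an \emph{axis-parallel Gaussian}. Its \emph{widths} are $w(p)=\min\{1,1/\theta(p)\}$ and its \emph{volume} is $\prod_pw(p)$. Let $w_i(p)$ and $v_i$ be the widths and volume of $G_i$, and define
\[
B_i=\{x\in\X:|x(p)-x_i(p)|\le\ell w_i(p)\text{ for all }p\},\qquad |B_i|\le(2\ell)^dv_i .
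\]
On $\X\setminus B_i$ we have $G_i\le e^{-\ell^2}$. Hence every $f_\Theta\in\F$ satisfies
\begin{equation}\label{eq:tail}
\sum_{i:\,x\notin B_i}|\alpha_i|G_i(x)\le N\Lambda e^{-\ell^2}\le N^{-3}\qquad(x\in\X).
\end{equation}

If the error of an interpolant were a sum of disjoint spikes of height $\eps_i$ and volume $v_i$, then an error $\delta$ would allow at most about $k$ indices with $\eps_i^2v_i\ge\delta^2/k$. The next theorem shows that this count is valid for every $k\ge m\delta$, whatever overlaps and cancellations occur.

\begin{theorem}\label{thm:sparse}
Fix $\delta\in[N^{-2},1]$ with $\delta\ge\min\{m^{-s/(s+d)},\|f_\rho\|_\infty\}$, and a real number $k\in[m\delta,m]$. With probability at least $1-2/R$ over the support data, every $f_\Theta\in\F$ with $\|\pi_M(f_\Theta)-f_\rho\|_\rho\le\delta$ satisfies
\begin{equation}\label{eq:sparse}
\#\big\{i:\ |\eps_i|\ge R\delta\ \text{ and }\ \eps_i^2v_i\ge R^2\delta^2/k\big\}\le R^4k .
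\end{equation}
\end{theorem}

The proof is given in Section~\ref{sec:iteration}. The case $k=m\delta$ yields the decomposition announced in the introduction.

\begin{corollary}\label{cor:sparse}
Let $\delta$ be as in Theorem~\ref{thm:sparse}. With probability at least $1-4/R$, every $f_\Theta\in\F$ with $\|\pi_M(f_\Theta)-f_\rho\|_\rho\le\delta$ has an index set $S$ with $\#S\le R^7m\delta$ such that
\[
\Big|f_\Theta-\sum_{i\in S}\alpha_iG_i\Big|\le N^{-3}
\]
on $\X$ outside a set of measure at most $1/R$.
\end{corollary}

\begin{proof}
Let $S$ contain the indices counted in \eqref{eq:sparse} for $k=m\delta$, and those with $|\eps_i|<R^5\delta$. The number of the latter has mean at most $CR^5m\delta$, so it is at most $CR^6m\delta$ with probability at least $1-1/R$. For $i\notin S$ we have $v_i<R^2\delta/(m\eps_i^2)$. Therefore
\[
\sum_{i\notin S}|B_i|\le\frac{(2\ell)^dR^2\delta}{m}\sum_{i=1}^m\eps_i^{-2}\,\mathbf 1\{|\eps_i|\ge R^5\delta\}.
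\]
The right side does not depend on $\Theta$, and its mean is at most $C\ell^dR^{-3}\le R^{-2}$. Markov's inequality and \eqref{eq:tail} finish the proof.
\end{proof}

\section{Learning Rate Analysis}\label{sec:analysis}

The upper bounds follow from Proposition~\ref{prop:realize} and a standard sample error estimate. The lower bounds use three further steps:
\begin{itemize}
\item a local inequality showing that wide kernels cannot combine into a narrow spike;
\item an iteration over noise levels, which controls chains of kernels that correct one another;
\item a comparison showing that the training objective forces the estimator to overfit.
\end{itemize}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $s>0$, and suppose Assumptions~\ref{as:data} and~\ref{as:digits} hold. For all large $N$ and all $1\le m\le N$, the approximation error satisfies
\begin{equation}\label{eq:main-a}
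R^{-C}m^{-\frac{2s}{s+d}}\le\sup_{f_\rho\in\Cs}\E\inf_{f\in\F}\|\pi_M(f)-f_\rho\|_\rho^2\le\ell^Cm^{-\frac{2s}{s+d}},
\end{equation}
and the risk of the estimator \eqref{eq:erm} satisfies
\begin{equation}\label{eq:main-b}
R^{-C}\Big(m^{-\frac{2s}{s+d}}+\frac mN\Big)\le\sup_{f_\rho\in\Cs}\Risk_m(f_\rho)\le\ell^C\Big(m^{-\frac{2s}{s+d}}+\frac mN\Big).
\end{equation}
Moreover,
\begin{equation}\label{eq:main-c}
R^{-C}N^{-\frac{2s}{3s+d}}\le\sup_{f_\rho\in\Cs}\min_{m\le N}\Risk_m(f_\rho)\le\min_{m\le N}\sup_{f_\rho\in\Cs}\Risk_m(f_\rho)\le\ell^CN^{-\frac{2s}{3s+d}} .
\end{equation}
\end{theorem}

Both $R^C$ and $\ell^C$ are $N^{o(1)}$, so the exponents are exact. The lower bound in \eqref{eq:main-a} applies to every training method with output in $\F$, even one that knows $f_\rho$. The lower bound in \eqref{eq:main-c} allows $m$ to depend on the target.

For comparison, the minimax rate over $\Cs$ is $N^{-2s/(2s+d)}$ for regular noise densities \citep{stone1982,tsybakov2009}. The next result shows that the gap can be closed without adding a penalty.

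\begin{theorem}\label{thm:repair}
Let $n=\lceil N^{1/(2s+d)}\rceil$ and $\nu=\lceil\log^2N\rceil$. Consider either of the following versions of \eqref{eq:erm}.
\begin{enumerate}
\item[(i)] The support data are taken from an independent pool of $N$ observations, by selecting the $\nu$ inputs nearest to the center of each of the $n^d$ cells.
\item[(ii)] The dimension is $d\ge2$, the support consists of $\nu n^d$ independent observations, and the matrix model is used.
\end{enumerate}
Then $\sup_{f_\rho\in\Cs}\E\|\pi_M(\hat f)-f_\rho\|_\rho^2\le\ell^CN^{-2s/(2s+d)}$.
\end{theorem}

For polynomial $\Lambda$, the factor $\ell^C$ is a power of $\log N$. The selection in (i) does not look at the labels.

\subsection{Framework of the Error Analysis}

Let $\G_k$ be the set of sums of at most $k$ terms $\alpha\exp\{-(x-z)^\top A(x-z)\}$, where $|\alpha|\le\Lambda$, $z\in\mathbb R^d$ and $A$ is positive definite.

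\begin{lemma}\label{lem:sample}
Let $1\le k\le N$ be an integer.
\begin{enumerate}
\item[(i)] For every probability measure $\mu$ on $\X$, the class $\G_k$ has an $N^{-3}$-net in $L^1(\mu)$ with at most $e^{Ck\ell}$ elements.
\item[(ii)] With probability at least $1-1/N$, all $g\in\G_k$ satisfy
\[
\|\pi_M(g)-f_\rho\|_\rho^2\le2\{\Ez(\pi_M(g))-\Ez(f_\rho)\}+Ck\ell/N .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
A single Gaussian is bounded by one and is a fixed monotone function of a quadratic polynomial. Single Gaussians therefore form a VC-subgraph class, whose $L^1(\mu)$ covering number at radius $\epsilon<1$ is at most $(C/\epsilon)^C$ \citep[Lemmas 2.6.15, 2.6.18 and Theorem 2.6.7]{vaart1996}. Take $\epsilon=1/(2N^4\Lambda)$ and discretize each coefficient with step $1/(2N^4)$. This proves (i).

For (ii) we use \citet[Theorem 11.4]{gyorfi2002} in the following form. If the labels and all functions $f$ in a class are bounded by $M\ge1$, then
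\[
\mathbb P\big\{\exists f:\ \|f-f_\rho\|_\rho^2\ge2\{\Ez(f)-\Ez(f_\rho)\}+2t\big\}\le14\,\mathcal N_1\Big(\frac t{40M}\Big)\exp\Big(-\frac{tN}{2568M^4}\Big),
\]
where $\mathcal N_1$ is the largest empirical $L^1$ covering number of the class on $N$ points. Apply this to $\pi_M(\G_k)$ with $t=Ck\ell/N$, and use (i).
\end{proof}

Condition on the support data and fix $f\in\F$. Since $|\tilde y_j|\le M$, we have $\Ez(\pi_M(\hat f))\le\Ez(\hat f)\le\Ez(f)+1/N$. The quantity $\|\pi_M(\hat f)-f_\rho\|_\rho^2-2\{\Ez(\pi_M(\hat f))-\Ez(f_\rho)\}$ is always at most $12M^2$. By Lemma~\ref{lem:sample}(ii), its mean is therefore at most $Cm\ell/N$. Since $\Ez(f)-\Ez(f_\rho)$ has mean $\|f-f_\rho\|_\rho^2$, we obtain
\begin{equation}\label{eq:oracle}
\E\big[\|\pi_M(\hat f)-f_\rho\|_\rho^2\ \big|\ \text{support data}\big]\le2\inf_{f\in\F}\|f-f_\rho\|_\rho^2+\frac{Cm\ell}N .
\end{equation}
This holds for any support of size at most $m$ that is independent of the training data. It also holds in the matrix model.

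\subsection{Local Estimation via Sparse Grids}

A \emph{dyadic box} is a product of $d$ closed dyadic subintervals of $[0,1]$, whose lengths may differ. Put $P=\ell^{10d}$.

\begin{lemma}\label{lem:local}
Let $u\ge N^{-6}$. Let $F$ be a finite linear combination of axis-parallel Gaussians of volume at least $u$, whose coefficients have absolute sum at most $\Lambda^2$. If $x\in\X$ and $|F(x)|\ge N^{-2}$, then there is a dyadic box $Q\ni x$ such that
\[
|Q|\ge2^{-d-1}u\qquad\text{and}\qquad\big|\{z\in Q:|F(z)|\ge|F(x)|/P\}\big|\ge|Q|/P .
\]
\end{lemma}

\begin{proof}
Since $F\ne0$, we have $u\le1$. Let $L=\lceil\ell^2\rceil$. For any phase $\omega$, a trigonometric polynomial $\Pi$ of degree at most $L$ satisfies
\[
\Pi(\psi)=\sum_{j=0}^{2L}c_j\Pi(\psi_j),\qquad\psi_j=\omega+\frac{2\pi j}{2L+1},\qquad c_j=\frac1{2L+1}\sum_{|q|\le L}e^{\mathrm iq(\psi-\psi_j)}\in[-1,1].
\]
Apply this to algebraic polynomials in $\cos\psi$, with $\omega$ uniform on $[0,2\pi]$. Each node $\cos\psi_j$ then has the arcsine law.

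For each coordinate $p$ and integer $a\ge0$, choose a dyadic interval of length $2^{-a}$ containing $x(p)$, and transfer the formula to it by an affine map. We obtain a random functional $\mathcal I_{p,a}$ that maps every polynomial of degree at most $L$ to its value at $x(p)$. It is a combination of $2L+1$ point evaluations with coefficients in $[-1,1]$, and each node has the arcsine law on the interval. We use independent phases for different coordinates and put $\mathcal I_{p,-1}=0$.

Let $G=\prod_p\varphi_p$ be one of the Gaussians in $F$, with widths $w(p)$, and put $\bar a_p=\lceil\log_2(1/w(p))\rceil$. If $a\ge\bar a_p$, then $|\varphi_p|\le e$ on the complex disc of radius $2^{-a}$ about the midpoint of the interval. By Cauchy's estimates, its Taylor polynomial of degree $L$ has error at most $e2^{-L}$ on the interval. Thus
\begin{equation}\label{eq:onedim}
|\mathcal I_{p,a}\varphi_p-\varphi_p(x(p))|\le\zeta:=e(2L+2)2^{-L}\qquad(a\ge\bar a_p).
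\end{equation}

Let $a_*=\lceil\log_2(1/u)\rceil+d$. Then $\sum_p\bar a_p\le a_*\le C\ell$. Define the sparse grid functional
\[
\mathcal A=\sum_{a_1+\dots+a_d\le a_*}\ \bigotimes_{p=1}^d(\mathcal I_{p,a_p}-\mathcal I_{p,a_p-1}),
\]
where the $a_p$ are nonnegative integers. In $\mathcal AG$, the terms with $a_p\le\bar a_p$ for all $p$ telescope to $\prod_p\mathcal I_{p,\bar a_p}\varphi_p$, which is within $C\zeta$ of $G(x)$. By \eqref{eq:onedim}, each remaining term has a factor of size at most $2\zeta$, and its other factors have size at most $4L+2$. Summing over the Gaussians in $F$ gives
\[
|\mathcal AF-F(x)|\le C\Lambda^2\ell^dL^{d-1}\zeta\le N^{-3}.
\]
In particular, $|\mathcal AF|\ge|F(x)|/2$ for all phases.

Expand $\mathcal AF$ into $P_0\le C\ell^{3d}$ point evaluations with coefficients in $[-1,1]$. For every choice of phases, some node $z$ has $|F(z)|\ge|F(x)|/(2P_0)$. Hence one particular node has this property with probability at least $1/P_0$. That node has the product arcsine law on a dyadic box $Q\ni x$ with $|Q|\ge2^{-a_*}\ge2^{-d-1}u$. The arcsine density belongs to $L^{3/2}$, so H\"older's inequality gives $\mathbb P(z\in A)\le C(|A|/|Q|)^{1/3}$ for $A\subset Q$. Since $2P_0\le P$, the set in the statement has relative measure at least $cP_0^{-3}\ge1/P$.
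\end{proof}

\subsection{Counting Wide Kernels by Iteration over Noise Levels}\label{sec:iteration}

To treat all shapes of $B_i$ at once, define the hyperbolic cross
\[
\Gamma_i(v)=\Big\{x\in\X:\prod_{p=1}^d|x(p)-x_i(p)|\le\ell^dv\Big\},
\]
which does not depend on $\Theta$. For $t\le1$, the set $\{z\in[-1,1]^d:\prod_p|z(p)|\le t\}$ has measure $2^dt\sum_{j<d}\log^j(1/t)/j!$. Consequently,
\begin{equation}\label{eq:cross}
B_i\subset\Gamma_i(v)\ \text{ if }v_i\le v,\qquad\qquad|\Gamma_i(v)|\preceq v\ \text{ if }v\ge N^{-6}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
For integers $t\ge1$ put
\[
\eta_t=R^t\delta,\qquad u_t=\frac{R^{-2t}}k=\frac{\delta^2}{k\eta_t^2}.
\]
The \emph{level} $t(i)$ of an index is $0$ if $|\eps_i|<\eta_1$. Otherwise it is the integer $t$ with $\eta_t\le|\eps_i|<\eta_{t+1}$. Below, $t$ ranges over the positive integers with $\eta_t\le b$, since no other positive levels occur. There are at most $t_*=3\log N/\log R$ of them, and they satisfy $u_t\ge N^{-6}$. The condition $k\ge m\delta$ gives
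\begin{equation}\label{eq:key}
m\eta_{t+1}u_t\le R^{1-t}\le1 .
\end{equation}

Given $\Theta$, call $i$ \emph{heavy} if $t(i)\ge1$ and $v_i\ge u_{t(i)}$. Let $H_t$ be the number of heavy indices of level $t$. An index of level $t$ counted in \eqref{eq:sparse} has $v_i\ge R^2\delta^2/(k\eta_{t+1}^2)=u_t$, so it is heavy. It suffices to prove $\sum_tH_t\le R^4k$. Steps 1 and 2 define two events that do not depend on $\Theta$, and the rest of the argument is deterministic.

\medskip\noindent\emph{Step 1: counting points in boxes.}
Call a dyadic box $Q$ \emph{$t$-admissible} if $|Q|\ge2^{-d-1}u_t$. The number of inputs of level $t$ in $Q$ is binomial. By \eqref{eq:key}, its mean is at most $Cm\eta_{t+1}|Q|\le C|Q|/u_t$. There are at most $N^8$ pairs $(t,Q)$ with $Q$ $t$-admissible. By Chernoff's bound, with probability at least $1-1/N$ all of them satisfy
\begin{equation}\label{eq:boxes}
\#\{i:t(i)=t,\ x_i\in Q\}\le C\ell\,|Q|/u_t .
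\end{equation}

For measurable $A\subset\X$, let $[A]_t$ be the union of the $t$-admissible boxes with $|Q\cap A|\ge|Q|/(3P)$. Admissible boxes have at most $C\ell^d$ shapes, and boxes of one shape have disjoint interiors. The sum of the volumes of the boxes forming $[A]_t$ is thus $\preceq|A|$. In particular $|[A]_t|\preceq|A|$. On the event \eqref{eq:boxes} we also have, for all $A$ simultaneously,
\begin{equation}\label{eq:halo}
\#\{i:t(i)=t,\ x_i\in[A]_t\}\preceq|A|/u_t .
\end{equation}

\medskip\noindent\emph{Step 2: counting close pairs.}
Define
\[
V_{t,i}=\bigcup_{j\ne i}\Gamma_j\big(u_{\max\{t,t(j)\}}\big).
\]
Call $i$ \emph{crowded} if $t=t(i)\ge1$ and $x_i\in V_{t,i}\cup[V_{t,i}]_t$. By \eqref{eq:cross}, \eqref{eq:key} and the bound on the noise density,
\[
\E|V_{t,i}|\preceq m\sum_{t'\ge t}\eta_{t'+1}u_{t'}\le2R^{1-t}.
\]
For fixed $t$, the three objects $V_{t,i}$, $x_i$ and $\eps_i$ are independent. Hence
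\[
\E\,\#\{\text{crowded indices}\}\preceq\sum_tm\eta_{t+1}R^{1-t}\le t_*R^2m\delta\preceq R^2k .
\]
With probability at least $1-1/R$, the number of crowded indices is $\preceq R^3k$. From now on we assume this event and \eqref{eq:boxes}. Together they have probability at least $1-2/R$.

\medskip\noindent\emph{Step 3: replacing the target by wide Gaussians.}
There is a combination $g$ of axis-parallel Gaussians of volume at least $u_1$, with coefficients of absolute sum at most $C\Lambda$, such that $\|g-f_\rho\|_\infty\preceq\delta$. If $\|f_\rho\|_\infty\le\delta$, take $g=0$. Otherwise $\delta\ge m^{-s/(s+d)}$, and we apply Lemma~\ref{lem:net} to the cell centers with $n=\max\{n_0,\lceil m^{1/(s+d)}\rceil\}$. The error is $Ch^s\preceq\delta$. The absolute sum of the coefficients is at most $n^{s+2d}\le Cm^2\le C\Lambda$. The volumes satisfy
\[
h^d\ge cm^{-d/(s+d)}\ge c/(m\delta)\ge c/k\ge u_1 .
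\]

\medskip\noindent\emph{Step 4: locating the heavy indices.}
Fix $f=f_\Theta\in\F$ with $\|\pi_M(f)-f_\rho\|_\rho\le\delta$, and fix a level $t$. We may assume $u_t\le1$, since otherwise $H_t=0$. Put
\[
D_t=\{j:v_j<u_t\},\qquad U_t=\bigcup_{j\in D_t,\ j\text{ heavy}}B_j,\qquad E_t=\Big\{x\in\X:|f(x)-f_\rho(x)|\ge\frac{\eta_t}{4P}\Big\}.
\]
We claim that every heavy index $i$ of level $t$ that is not crowded satisfies
\begin{equation}\label{eq:claim}
x_i\in U_t\cup[U_t]_t\cup[E_t]_t .
\end{equation}

Note that $i\notin D_t$. If $j\in D_t$ is not heavy, then $v_j<u_{\max\{t,t(j)\}}$, so $B_j\subset V_{t,i}$. Thus all the boxes $B_j$ with $j\in D_t$ lie in $U_t\cup V_{t,i}$. Let
\[
F=\sum_{j\notin D_t}\alpha_jG_j-g .
\]
By \eqref{eq:tail}, Step 3 and $\eta_t\ge R\delta$,
\begin{equation}\label{eq:Fclose}
|F-(f-f_\rho)|\le N^{-3}+\|g-f_\rho\|_\infty\le\frac{\eta_t}{4P}\qquad\text{on }\X\setminus(U_t\cup V_{t,i}).
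\end{equation}

Suppose $x_i\notin U_t$. Since $i$ is not crowded, \eqref{eq:Fclose} applies at $x_i$. Interpolation gives $f(x_i)-f_\rho(x_i)=\eps_i$, so $|F(x_i)|\ge\eta_t/2\ge N^{-2}$. All Gaussians in $F$ have volume at least $u_t$, and their coefficients have absolute sum at most $(N+C)\Lambda\le\Lambda^2$. Lemma~\ref{lem:local} gives a $t$-admissible box $Q\ni x_i$ in which the set $\{|F|\ge\eta_t/(2P)\}$ has relative measure at least $1/P$. By \eqref{eq:Fclose}, this set is contained in $U_t\cup V_{t,i}\cup E_t$. One of these three sets therefore has relative measure at least $1/(3P)$ in $Q$. It is not $V_{t,i}$, because $i$ is not crowded. This proves \eqref{eq:claim}.

\medskip\noindent\emph{Step 5: iteration.}
Where $|f|>M$, we have $|\pi_M(f)-f_\rho|\ge b\ge\eta_t$. So $|\pi_M(f)-f_\rho|\ge\eta_t/(4P)$ throughout $E_t$, and Chebyshev's inequality gives $|E_t|\preceq\delta^2/\eta_t^2=ku_t$. By \eqref{eq:halo}, the number of inputs of level $t$ in $[E_t]_t$ is $\preceq k$.

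A heavy $j\in D_t$ satisfies $u_{t(j)}\le v_j<u_t$, and hence $t(j)>t$. So $U_t$ is a union of at most $H_{>t}:=\sum_{t'>t}H_{t'}$ boxes, each of volume at most $(2\ell)^du_t$. By \eqref{eq:halo}, the number of inputs of level $t$ in $[U_t]_t$ is $\preceq H_{>t}$. Each of these boxes is also covered by $2^d$ dyadic boxes of volume at most $(4\ell)^du_t$. Doubling sides if necessary makes the covering boxes $t$-admissible and preserves this volume bound. By \eqref{eq:boxes}, the number of inputs of level $t$ in $U_t$ is $\preceq H_{>t}$ as well.

Adding the crowded indices, we obtain
\[
H_t\le\ell^{C_1}(R^3k+H_{>t}),
\]
with $C_1$ independent of $C_*$. Iterating downward from the highest level gives
\[
\sum_tH_t\le(1+\ell^{C_1})^{t_*}R^3k\le\exp\Big(\frac{3(C_1+1)\log\ell\,\log N}{\log R}\Big)R^3k .
\]
With the choice $C_*^2=3(C_1+1)$, the right side equals $R^4k$.
\end{proof}

\subsection{Lower Bounds on Approximation Error and Sample Error}

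We first turn sparsity into a limit on approximation.

\begin{proposition}\label{prop:bias}
Let $n$ be an integer with $R^8\le n\le N^{1/\max\{s,d\}}$. There is $f_n\in\Cs$ with $\|f_n\|_\infty\le n^{-s}$ and the following property. If $f_\rho=f_n$ and $m\le R^{-8}n^{s+d}$, then with probability at least $1-4/R$,
\[
\inf_{f\in\F}\|\pi_M(f)-f_\rho\|_\rho^2\ge cn^{-2s}.
\]
\end{proposition}

\begin{proof}
Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals one on $[1/4,3/4]^d$. For signs $\sigma_q=\pm1$, $q\in\{0,\dots,n-1\}^d$, let
\[
f^\sigma(x)=\delta\sum_q\sigma_q\chi(nx-q),\qquad\delta=c_1n^{-s}.
\]
The constant $c_1\le1$ is chosen so that every $f^\sigma$ lies in $\Cs$. Note that $\delta\ge c_1/N\ge N^{-2}$. By the Varshamov--Gilbert bound \citep[Lemma 2.9]{tsybakov2009}, there are at least $2^{n^d/8}$ sign vectors, any two of which differ in at least $n^d/8$ places. Any two of the corresponding functions differ by $2\delta$ on a set of measure at least $4\kappa$, where $\kappa=2^{-d-5}$.

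Let $k_0=\lfloor n^d/R\rfloor\in[1,N]$. Suppose that each of these $f^\sigma$ admits $g^\sigma\in\G_{k_0}$ with $|\{|f^\sigma-g^\sigma|>\delta/2\}|\le\kappa$. Then the $g^\sigma$ are separated by at least $2\kappa\delta>2N^{-3}$ in $L^1(\X)$. Lemma~\ref{lem:sample}(i) would give $2^{n^d/8}\le\exp(C\ell n^d/R)$, which is false. Hence one of these functions, which we call $f_n$, satisfies
\begin{equation}\label{eq:hard}
|\{x\in\X:|f_n(x)-g(x)|>\delta/2\}|>\kappa\qquad\text{for all }g\in\G_{k_0}.
\end{equation}

Apply Corollary~\ref{cor:sparse} with $f_\rho=f_n$ and this $\delta$, and observe that $R^7m\delta\le n^d/R$. On its event, any $f\in\F$ with error at most $\delta$ is within $N^{-3}$ of an element of $\G_{k_0}$ outside a set of measure $1/R\le\kappa/2$. By \eqref{eq:hard}, $|f-f_n|\ge\delta/4$ on a set of measure at least $\kappa/2$. The same holds for $\pi_M(f)$, because $\delta\le R^{-8s}\le b$. So every $f\in\F$ has squared error at least $c\delta^2$.
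\end{proof}

The next result shows that the term $m/N$ in \eqref{eq:oracle} is actually incurred.

\begin{proposition}\label{prop:variance}
Let $N^{1/3}\le m\le N$ and $\delta^2=R^{-22}m/N$. If $\|f_\rho\|_\infty\le\delta$, then
\[
\mathbb P\{\|\pi_M(\hat f)-f_\rho\|_\rho>\delta\}\ge c .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: accurate interpolants cannot fit much training noise.}
Apply Theorem~\ref{thm:sparse} with $k=R^{-7}m$, which is allowed since $\delta\le R^{-11}$. For $f\in\F$ with $\|\pi_M(f)-f_\rho\|_\rho\le\delta$, let $S_1$ be the set counted in \eqref{eq:sparse}. Put
\[
S_2=\{i:|\eps_i|<R^{-4}\},\qquad S_3=\{i:\Gamma_i(R^{-5}/N)\text{ contains a training input}\}.
\]
We have $\E\#S_2\le CR^{-4}m$ and, by \eqref{eq:cross}, $\E\#S_3\preceq R^{-5}m$. So with probability $1-o(1)$, each of the three sets has at most $R^{-3}m$ elements, for all such $f$.

If $i\notin S_1\cup S_2$, then $|\eps_i|\ge R^{-4}\ge R\delta$, and therefore $v_i<R^{10}\delta^2/k=R^{-5}/N$. If also $i\notin S_3$, then $B_i$ contains no training input. By \eqref{eq:tail}, at all training inputs $f$ is within $N^{-3}$ of some $g\in\G_{k_1}$, where $k_1=\lfloor3R^{-3}m\rfloor\in[1,N]$. Lemma~\ref{lem:sample}(ii) gives $\Ez(\pi_M(g))\ge\Ez(f_\rho)-Ck_1\ell/N$. Consequently, with probability $1-o(1)$, every $f\in\F$ with error at most $\delta$ satisfies
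\begin{equation}\label{eq:nofit}
\Ez(f)\ge\Ez(\pi_M(f))\ge\Ez(\pi_M(g))-4MN^{-3}\ge\Ez(f_\rho)-R^{-2}m/N .
\end{equation}

\medskip\noindent\emph{Step 2: some interpolant fits more.}
Choose $y_0>0$ so that $J=[y_0,3y_0/2]$ has positive probability under the noise law. Since $\|f_\rho\|_\infty\to0$, a label lies in $J$ with probability at least $c$, conditionally on any input. Let $r^d=1/(RN)$. Call $i$ \emph{matched} if the following conditions hold:
\begin{itemize}
\item the ball of radius $\ell r$ about $x_i$ contains no other support input and exactly one training input $\tilde x_j$;
\item $\|\tilde x_j-x_i\|_2\le r$, and both $y_i$ and $\tilde y_j$ lie in $J$.
\end{itemize}
Distinct matched indices have distinct training inputs, because $2r\le\ell r$.

Let $W$ be the number of matched indices. Each index is matched with probability at least $cNr^d(1-C\ell^dr^d)^{2N}\ge c/R$, so $\E W\ge cm/R$. Also, $W$ is at most the number of pairs $(i,j)$ with $\|x_i-\tilde x_j\|_2\le r$. One pair has this property with probability at most $Cr^d$, and two distinct pairs both have it with probability at most $Cr^{2d}$. As $m\ge R$, we get $\E W^2\le C(m/R)^2$. The Paley--Zygmund inequality gives $\mathbb P(W\ge cm/R)\ge c$.

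Give each matched kernel the isotropic bandwidth $1/r$. Make every other kernel so narrow that it is at most $e^{-\ell^2}$ at all support and training inputs except its center. The off-diagonal entries of $\vK_\Theta$ are then at most $e^{-\ell^2}$. So $\vK_\Theta$ is invertible and $\alpha_i=y_i+O(N^{-3})$. Let $f^\circ\in\F$ be the resulting function.

At the training input of a matched $i$ we have $f^\circ(\tilde x_j)=\lambda y_i+O(N^{-3})$ for some $\lambda\in[1/e,1]$, and
\[
\tilde y_j^2-(\tilde y_j-\lambda y_i)^2=\lambda y_i(2\tilde y_j-\lambda y_i)\ge y_0^2/(2e).
\]
At all other training inputs, $f^\circ=O(N^{-3})$. Thus $\Ez(f^\circ)\le\Ez(0)-cW/N+O(N^{-3})$.

The difference $\Ez(0)-\Ez(f_\rho)$ has mean at most $\delta^2$ and variance at most $C\delta^2/N$. Since $N\delta^2\to\infty$, it is at most $2\delta^2$ with probability $1-o(1)$. By \eqref{eq:erm}, with probability at least $c$,
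\[
\Ez(\hat f)\le\Ez(f_\rho)+2\delta^2-\frac{cm}{RN}+\frac2N<\Ez(f_\rho)-R^{-2}m/N .
\]
When this event and the event of Step 1 both occur, $\hat f$ violates \eqref{eq:nofit}, so its error exceeds $\delta$.
\end{proof}

\subsection{Proof of Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bounds.} The squared error after projection is at most $4M^2$, so we may assume that $m$ exceeds a large constant. Let $n=\lceil m^{1/(s+d)}\rceil$ and $\omega=n^dm^{-2}\log^4m$. Then $\omega\le1/m\le(2n)^{-d}$. Divide every core into equal subcubes with volume between $2^{-d}\omega$ and $\omega$.

Consider the first $\lfloor m/2\rfloor$ support data. By Chernoff's bound, with probability at least $1-m^{-3}$, every core receives at least $cm/n^d$ of them with noise in $J_1$, and no subcube receives more than $\log^2m$ of them. In each core, the subcubes containing such a point with noise in $J_1$ then have total volume at least
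\[
\frac{cm\omega}{n^d\log^2m}=\frac{c\log^2m}m .
\]
The probability that none of the remaining support data falls in these subcubes with noise in $J_2$ is at most $\exp(-c\log^2m)$. A union bound over the cores shows that an $(n,r)$-pairing with $r=\sqrt d\,\omega^{1/d}$ exists with probability at least $1-m^{-2}$.

We have $(nr)^d\le Cm^{-2s/(s+d)}\log^4m$, which is small, and $n^{s+d}\le Cm<\Lambda$. On this event, Proposition~\ref{prop:realize}(i) gives $\inf_{f\in\F}\|f-f_\rho\|_\rho^2\preceq m^{-2s/(s+d)}$. The complementary event contributes at most $4M^2m^{-2}$ to either expectation. This proves the upper bound in \eqref{eq:main-a}, and \eqref{eq:oracle} gives the one in \eqref{eq:main-b}. Taking $m=m_*:=\lceil N^{(s+d)/(3s+d)}\rceil$ gives the one in \eqref{eq:main-c}.

\medskip\noindent\emph{Lower bounds.} Apply Proposition~\ref{prop:bias} with $n=\lceil R^8m^{1/(s+d)}\rceil$, which is in the allowed range because $R=N^{o(1)}$. This proves the lower bound in \eqref{eq:main-a}, and the same bound holds for the risk. If $m<N^{1/3}$, then $m/N\le m^{-2}\le m^{-2s/(s+d)}$. If $m\ge N^{1/3}$, then Proposition~\ref{prop:variance} gives $\Risk_m(0)\ge cR^{-22}m/N$. In both cases \eqref{eq:main-b} follows.

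For \eqref{eq:main-c}, take $f_\rho=f_n$ with $n=\lceil R^{8+11/s}m_*^{1/(s+d)}\rceil$. For $m\le m_*$, Proposition~\ref{prop:bias} gives
\[
\Risk_m(f_n)\ge cn^{-2s}\ge R^{-C}N^{-2s/(3s+d)} .
\]
For $m>m_*$ we have $m\ge N^{1/3}$ and $\|f_n\|_\infty^2\le R^{-22}m_*^{-2s/(s+d)}\le R^{-22}m/N$. Proposition~\ref{prop:variance} then gives $\Risk_m(f_n)\ge cR^{-22}m_*/N\ge R^{-C}N^{-2s/(3s+d)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
In both cases the support has at most $m=\nu n^d\le N$ points. We also have $n^{s+d}\le CN<\Lambda$ and $m/N\preceq N^{-2s/(2s+d)}$.

In case (i), let $r^d=C\nu/N$ with $C$ large, so that $(nr)^d=Cm/N\to0$. The ball of radius $r/2$ about each cell center lies in the core. By Chernoff's bound, all these balls contain at least $\nu$ pool inputs, except with probability $n^de^{-c\nu}$. The selection uses only the inputs, so the selected noise variables remain independent copies of $\eps$. Thus every cluster contains a noise value in $J_1$ and one in $J_2$, except with probability $2n^de^{-c\nu}$. This gives an $(n,r)$-pairing.

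In case (ii), every core contains a support point with noise in $J_1$ and one with noise in $J_2$, except with probability $2n^de^{-c\nu}$. Almost surely no three inputs are collinear.

In either case, Proposition~\ref{prop:realize} gives $\inf_f\|f-f_\rho\|_\rho^2\preceq N^{-2s/(2s+d)}$ with probability at least $1-1/N$. The result follows from \eqref{eq:oracle}.
\end{proof}

\section{Related Works}\label{sec:related}

\textbf{Kernel ridgeless regression.}
The closest works are \citet{he2023,he2024}. The model, its split into support and training data, and the proposal that sparsity explains its generalization are theirs. Theorem~\ref{thm:sparse} establishes such a mechanism for the interpolant itself, with an effective size of about $m\delta$ in place of $m$. Interpolation is known to be compatible with optimal rates for singular local smoothers \citep{belkin2019,chhor2022} and for spiky-smooth kernels \citep{haas2023}. The view of benign interpolants as a simple part plus spikes is developed by \citet{bartlett2021}. A spiky-smooth kernel places both a wide component and a spike at every center. A LAB kernel has one Gaussian per center, and this restriction produces the exponent in Theorem~\ref{thm:main}.

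\medskip\noindent\textbf{RBF kernels with varying bandwidths.}
Gaussian expansions with free coefficients have a developed theory of approximation \citep{hangelbroek2010} and learning \citep{ying2007,eberts2013}. Interpolation with center-dependent shape parameters was studied by \citet{kansa1992} and \citet{bozzini2002}. \citet{kuruc2026} study invertibility when shape parameters are modified locally. These works do not address the statistical cost of training bandwidths under noisy interpolation constraints. Our invertibility argument uses the fact that a nonzero analytic function has a null zero set, as do \citet{sommariva2024}.

\medskip\noindent\textbf{Sampling and Remez inequalities.}
Lemma~\ref{lem:net} uses the norming set and smoothing arguments of scattered data approximation \citep{wendland2005,rieger2005}. The functional in Lemma~\ref{lem:local} is the construction of \citet{smolyak1963}. \citet{temlyakov2016} prove Remez inequalities for hyperbolic cross polynomials, and show how to derive them from discretization by averaging over shifts. Lemma~\ref{lem:local} is a local version of that idea for Gaussian sums.

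\section{Conclusion}\label{sec:conclusion}

We determined the learning curve of kernel ridgeless regression with trained LAB RBF kernels and random support data. Bandwidths alone can approximate every H\"older target, because pairs of nearby support points allow them to set the coefficients of wide kernels. Such pairs are scarce. This forces accurate interpolants to be sparse and limits the rate to $N^{-2s/(3s+d)}$. Clustered support data supply close pairs, and rotated kernels can join distant pairs at negligible cost. Either change recovers the minimax exponent.

The results concern fixed dimension and near-global minimizers of the training error. They do not describe the path of stochastic gradient descent, or the label-based initialization and greedy enlargement of the support used by \citet{he2024}. Our proofs also use Assumption~\ref{as:digits}, and we do not know whether the same exponents hold for completely unrestricted coefficients.

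\appendix

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}

Multiply an extension of $f_\rho$ by a fixed smooth cutoff that equals one on $\X$. This gives a compactly supported function $F$ with H\"older norm at most $C$. Let $\xi$ be a real Schwartz function whose Fourier transform equals one near the origin and vanishes outside the unit ball. Put $g_0=F*(h^{-d}\xi(\cdot/h))$. The function $\xi$ has integral one and its higher moments vanish, so Taylor's formula gives $\|g_0-f_\rho\|_\infty\le Ch^s$.

Let $\mathcal H$ be the RKHS of $\phi_h$ on $\mathbb R^d$. On the support of $\widehat{g_0}$ we have $\widehat{\phi_h}\ge ch^d$. Hence
\[
\|g_0\|_{\mathcal H}^2=(2\pi)^{-d}\int|\widehat{g_0}|^2/\widehat{\phi_h}\le Ch^{-d}.
\]
Let $g$ minimize $\sum_{z\in Z}(g(z)-g_0(z))^2+\lambda\|g\|_{\mathcal H}^2$ with $\lambda=h^{2s+d}$. Then $g=\sum_z\beta_z\phi_h(\cdot-z)$, where $\lambda\beta_z=g_0(z)-g(z)$. Comparing with $g_0$ shows that the minimum is at most $Ch^{2s}$. With $e_0=g_0-g$, it follows that
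\[
\max_Z|e_0|\le Ch^s,\qquad\|e_0\|_{\mathcal H}\le Ch^{-d/2},\qquad|\beta_z|\le Ch^{-s-d}\le\tfrac12n^{s+d},
\]
where the last inequality holds for large $n$.

Let $L=\lceil(s+d)\log_2n\rceil$, and let $Q\subset\X$ be any cube of side $\sigma=h/(4\sqrt d)$. The reproducing property bounds directional derivatives by
\[
|\partial_v^Le_0|\le\|e_0\|_{\mathcal H}\,(\|v\|_2/h)^L\sqrt{(2L)!/L!}.
\]
Since $(2L)!\le4^L(L!)^2$ and $Q$ has diameter $h/4$, a Taylor polynomial $q$ of degree below $L$ satisfies $\sup_Q|e_0-q|\le2^{-L}\|e_0\|_{\mathcal H}\le Ch^s$.

Choose $C_0$ so that $\sigma\ge8dL^2/n$. Every point of $Q$ lies in a subcube of $Q$ of side $2/n$, and that subcube contains a point of $Z$. Markov's polynomial inequality bounds each partial derivative of $q$ on $Q$ by $(2L^2/\sigma)\sup_Q|q|$. Therefore
\[
\sup_Q|q|\le\max_{Z\cap Q}|q|+\frac{4dL^2}{n\sigma}\sup_Q|q|\le Ch^s+\frac12\sup_Q|q| .
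\]
Thus $\sup_Q|e_0|\le Ch^s$, and such cubes cover $\X$. A small perturbation makes the $\beta_z$ rational. \qed

\section{Proof of Proposition~\ref{prop:realize}}\label{app:realize}

Let $I$ be the set of first indices of the pairs, and let $I^*$ be the set of their partners. Give each $i\in I$ the isotropic bandwidth $1/h$, and let $g=\sum_{i\in I}\beta_iG_i$ be the function from Lemma~\ref{lem:net}. Put
\[
\tau=\tfrac13\min\{\min J_1,\ \mathrm{dist}(J_1,J_2)\}.
\]
For $n\ge C$ we have $\|g-f_\rho\|_\infty\le Ch^s\le\tau/2$. So the residuals $e_j=y_j-g(x_j)$ satisfy $|e_j-\eps_j|\le\tau/2$. We must interpolate these residuals using the kernels outside $I$.

\medskip\noindent\emph{Interpolation in case (i).}
Consider the compact convex set
\[
\mathcal W=\big\{w\in\mathbb R^m:\ |w_j-\eps_j|\le\tau\text{ for }j\in I\cup I^*,\ \ |w_j|\le2b+3\tau\text{ otherwise}\big\}.
\]
For $w\in\mathcal W$ and $i\in I$, we have $w_i\ge2\tau$ and $w_{i^*}\ge w_i+\tau$. Hence $c\le\log(w_{i^*}/w_i)\le C$. Give $G_{i^*}$ the isotropic bandwidth $\vartheta_i$ defined by
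\[
\vartheta_i^2=\frac{\log(w_{i^*}/w_i)}{\|x_i-x_{i^*}\|_2^2}\ge\frac c{r^2},\qquad\text{so that}\qquad w_{i^*}G_{i^*}(x_i)=w_i .
\]
Give all unpaired kernels the isotropic bandwidth $T$, a large integer. Define
\[
\Phi_w=\sum_{j\notin I}w_jG_j,\qquad\Delta_j(w)=\Phi_w(x_j)-w_j\quad(1\le j\le m).
\]

If the grid indices of two cells differ by $q\ge1$ in the maximum norm, then one cell is at distance at least $q/(4n)$ from the core of the other. At any point of a cell, the partners from all other cells therefore contribute at most
\[
C\sum_{q\ge1}q^{d-1}\exp\{-cq^2/(nr)^2\}\le\tau/4
\]
to $\Phi_w$, provided that $nr$ is below a small constant. In particular, the total contribution of all partners is at most $b+2\tau$ on $\X$. For large $T$, the unpaired kernels centered elsewhere contribute at most $\tau/4$ in absolute value at each support input, uniformly on $\mathcal W$.

It follows that $|\Delta_j(w)|\le\tau/2$ for $j\in I\cup I^*$, and $|\Delta_j(w)|\le b+9\tau/4$ otherwise. So the continuous map $w\mapsto(e_j-\Delta_j(w))_j$ sends $\mathcal W$ into itself. By Brouwer's theorem it has a fixed point $w$. There $\Phi_w(x_j)=e_j$ for all $j$, so $f=g+\Phi_w$ interpolates the support data. Its coefficients are bounded by $\max\{n^{s+d},2b+3\tau\}<\Lambda$.

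The contribution of the partners is bounded by $C$ and has integral at most $Cn^dr^d$, so its squared norm is at most $C(nr)^d$. The norm of the unpaired part tends to zero as $T\to\infty$, uniformly on $\mathcal W$. For large $T$ we obtain $\|f-f_\rho\|_\rho^2\le Ch^{2s}+C(nr)^d$.

\medskip\noindent\emph{Interpolation in case (ii).}
Let $\mathcal L_i$ be the line through $x_i$ and $x_{i^*}$, with unit direction $\gamma_i$. Keep the definition of $\vartheta_i$ and use
\[
G_{i^*}(x)=\exp\{-\vartheta_i^2\langle x-x_{i^*},\gamma_i\rangle^2-T^2\,\mathrm{dist}(x,\mathcal L_i)^2\}.
\]
We still have $w_{i^*}G_{i^*}(x_i)=w_i$. As $T\to\infty$, this kernel tends to zero in $L^2(\rho_X)$ and at every support input outside the pair, uniformly on $\mathcal W$. The same fixed point argument applies for every $r$, and now $\|\Phi_w\|_\rho\to0$.

\medskip\noindent\emph{Invertibility.}
It remains to show that $\vK_\Theta$ is invertible, since then $f=f_\Theta$ belongs to the hypothesis space. For fixed pairs and fixed $T$, the determinant $\det\vK_\Theta$ is a real analytic function of $\vartheta\in(0,\infty)^I$. In both cases, its value at $\vartheta=(T,\dots,T)$ tends to $\det[\phi_h(x_i-x_j)]_{i,j\in I}>0$ as $T\to\infty$. So for all large $T$, its zero set is Lebesgue null.

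Fix such a $T$ and a vector $\beta\in\mathbb Q^I$. Let $\alpha$ have entries $\beta_i$ on $I$ and $w_j$ outside $I$. The map
\[
\big(\vartheta,(w_j)_{j\notin I}\big)\longmapsto\vK_\Theta\alpha
\]
is smooth from an open subset of $\mathbb R^m$ to $\mathbb R^m$. It therefore sends the null set $\{\det\vK_\Theta=0\}$ to a null set. There are only countably many choices of the pairs, $T$ and $\beta$. Since $\vY$ has a density, almost surely it lies in none of these images. The function constructed above satisfies $\vK_\Theta\alpha=\vY$, so its matrix is invertible. \qed

\end{document}
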